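\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Depth-Free Worst-Case Bounds for He's Initialization\\ of Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He's initialization preserves the second moment of the features of a fixed input. We prove that, up to an absolute constant, it does so for the worst input as well, at every width and depth. We also determine, up to constant factors, how far the features of a wide network can be rotated by changing its weights. Once the network is deep enough, the answer no longer depends on the depth: it is $R^{2/5}$ for changes of spectral norm $R$ in every layer, and $R^{1/2}$ for changes of total Frobenius norm $R$. The main tool is an inequality showing that a random ReLU layer dissipates the entropy of an arbitrary set.
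\end{abstract}

\section{Introduction}
We study a ReLU network with $L$ hidden layers of width $n\geq2$. Its features are
\begin{align}
f_0(x)=x,\qquad f_l(x)=\sigma(W_lf_{l-1}(x)),\quad l\in[L],
\end{align}
where $\sigma(z)=\max(z,0)$ and the matrices $W_l\in\RR^{n\times n}$ have independent $\mathcal N(0,\beta^2)$ entries with $\beta^2=2/n$. Inputs of dimension less than $n$ are padded with zeros. The output is $\inner{a,f_L(x)}$, with $a\sim\mathcal N(0,I_n)$ independent of the other weights. For $\Delta=(\Delta_1,\dots,\Delta_L)$, let $f_l^\Delta$ be the features of the network with weights $W_l+\Delta_l$, and let $\norm{\Delta}_p$ be the $\ell_p$ norm of the sequence of spectral norms of the $\Delta_l$. Vector norms are Euclidean, and $\hat y=y/\norm{y}$, with $\hat0=0$.

Building on \cite{glorot}, He et al.\ \cite{he} chose $\beta$ so that $\E\norm{f_L(x)}^2=\norm{x}^2$. Nguyen \cite{nguyen} derived the corresponding forward and backward variances rigorously, for widths at least proportional to the depth; see also \cite{haninrolnick,haninnica}. In these results the input is fixed before the weights are drawn, and the weights do not move. In practice a single draw has to serve all inputs, and training then changes it in a way that depends on the draw. This leads to two questions:
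\begin{enumerate}
\item Does He's initialization keep the features bounded for all inputs at once?
\item How much can the features change when the weights move by a given amount, and how does the answer depend on the depth?
\end{enumerate}

For the first question, the uniform bounds that we know of either lose a factor exponential in $L$ \cite{geuchen}, or need the width to exceed the input dimension by a factor polynomial in $L$ \cite{buchanan,dirksen}. For wide linear networks the answer is negative, since the best input is amplified by a factor of order $\sqrt L$. For the second question, Allen-Zhu, Li and Song \cite{als} bound the change by $RL^{5/2}$ when $\norm{\Delta}_\infty\leq R\leq L^{-9/2}$, up to logarithms. Estimates of this kind underlie the convergence theory of wide networks \cite{als,zougu}. An expansion to first order in a gradient step gives $RL^{3/2}$, which is the basis for the rule that updates of size $L^{-3/2}$ change the features by order one \cite{jelassi}.

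We answer the first question affirmatively and find the exact order in the second. The first-order prediction is correct for $R\leq L^{-5/2}$. Beyond that point, further layers add nothing to the largest possible rotation.

The proof shows that $t$ layers compress any bounded set to entropy about $n/t$, up to logarithms. This is small enough to extend the $1/t$ decay of the angle between two fixed inputs \cite{hayou} to all points of the set. We measure entropy by the Wills functional \cite{mcmullen,vitale}, whose relation to covering numbers was established by Mourtada \cite{mourtada}. Its decay comes from Gordon's inequality \cite{gordon}, used inside an exponential as in the work of Stojnic \cite{stojnic}, together with the reflection $w\mapsto-w$ that gives the backward variance in \cite{nguyen}. The idea of following the Gaussian width of a set through random ReLU layers appears in \cite{giryes}.

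\section{Main Results}
Below, $c$ and $C$ are positive absolute constants that may change from line to line, and $O(\cdot)$ and $\asymp$ hide such constants. We put $\tau_*=\sqrt{n/\log n}$ and write $\BB$ for the unit ball of $\RR^n$. We fix a unit vector $x_0$, and features written without an argument are evaluated at $x_0$.

\begin{theorem}\label{thm:main}
The following hold.
\begin{enumerate}
\item For all $n$ and $L$,
\begin{align}\label{eq:inputs}
1\leq\E\sup_{x\in\BB}\norm{f_L(x)}^2\leq C.
\end{align}
If $L\leq\tau_*$, then also $\E\sup_{x\in\BB}\dist(f_L(x),\RR f_L(x_0))^2\leq C/L^2$.
\item Let $n\geq C$, $L\leq e^{\sqrt n}$, $p\in[1,\infty]$ and $0<R\leq c$. Define
\begin{align}\label{eq:tau}
\bar\tau=R^{-1/(5/2-1/p)},\qquad\tau=\min(L,\bar\tau),\qquad\theta=R\,\tau^{3/2-1/p},
\end{align}
and assume $\tau\leq\tau_*$. With probability at least $1-1/n$, for both choices of sign,
\begin{align}\label{eq:weights}
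\sup_{\norm{\Delta}_p\leq R}\norm{\hat f_L^\Delta-\hat f_L}\asymp\theta,\qquad
\sup_{\norm{\Delta}_p\leq R}\pm\inner{a,\hat f_L^\Delta-\hat f_L}\asymp\theta\sqrt{n/\tau},
\end{align}
and $|\log(\norm{f_L^\Delta}/\norm{f_L})|\leq C\theta L/\tau$ whenever $\norm{\Delta}_p\leq R$. The lower bounds are attained with matrices $\Delta_l$ of rank at most one.
\end{enumerate}
\end{theorem}

The rate $1/L$ in part 1 is optimal, because it is already the rate for two fixed inputs at infinite width \cite{hayou}. In part 2, the number $\tau$ is an effective depth, and
\begin{align*}
\theta=\min(RL^{3/2},R^{2/5})\quad\text{for }p=\infty,\qquad\qquad
\theta=\min(RL,R^{1/2})\quad\text{for }p=2.
\end{align*}
The assumption $\tau\leq\tau_*$ holds regardless of $L$ when $R\geq(\log n/n)^{5/4}$ and $R\geq\log n/n$, respectively. We do not determine the order when it fails.

Since the bounds are uniform in $\Delta$, they apply to every training algorithm. To rotate the features of a wide network by a constant angle, some layer must move by a constant in spectral norm, so the work cannot be spread over many small updates. For example, if $\norm{\Delta}_\infty\leq L^{-3/2}$ and $L^{3/5}\leq\tau_*$, then the direction of $f_L$ changes by $O(L^{-3/5})$ and its length by a factor $1+O(L^{-1/5})$, although the first-order term has order one. The theorem also locates the nearest network that makes a different prediction.

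\begin{corollary}\label{cor:flip}
Let $R_*$ be the infimum of $(\sum_l\norm{\Delta_l}_F^2)^{1/2}$ over all $\Delta$ that reverse the sign of the output at $x_0$, and let $R_0=\max((nL)^{-1/2},n^{-2/3})$. For each $\eta>0$ there is $A$ such that $\PP(R_0/A\leq R_*\leq AR_0)\geq1-\eta$ for all large $n$ and all $L\leq e^{\sqrt n}$.
\end{corollary}
\begin{proof}
Take $p=2$ and $R=A^{\pm1}R_0$, so that $\tau\leq\sqrt A\,n^{1/3}\leq\tau_*$. The Frobenius norm dominates the spectral norm and equals it in rank one, so \eqref{eq:weights} holds for the Frobenius ball. The quantity $\theta\sqrt{n/\tau}=\sqrt n\min(R\sqrt L,R^{3/4})$ is at least $A^{3/4}$ at $AR_0$ and at most $A^{-3/4}$ at $R_0/A$. Finally, $\inner{a,\hat f_L}$ is standard Gaussian given $f_L\neq0$.
\end{proof}

We now set up the proof of Theorem \ref{thm:main}. Let $\xi$ be a standard Gaussian vector independent of the weights. For a bounded set $D\subset\RR^n$ and $1\leq t\leq n$, put
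\begin{align*}
h_D=\sup_{d\in D}\inner{\xi,d},\quad w(D)=\E_\xi h_D,\quad\rad(D)=\sup_{d\in D}\norm{d},\quad S_t(D)=\rad(D)+\sqrt{t/n}\,w(D).
\end{align*}
We use $S_t$ only for sets containing $0$. For such a set and $k=n/t$,
\begin{align}\label{eq:size}
(\E_\xi h_D^k)^{1/k}\asymp\sqrt k\,S_t(D).
\end{align}
The upper bound is Gaussian concentration. The lower bound follows from Jensen's inequality and from $h_D\geq\sigma(\inner{\xi,d})$ for $d\in D$. By \eqref{eq:size}, a union of at most $e^{Cn/t}$ sets has $S_t$ at most a constant times that of its largest member. Moreover, $S_t$ is subadditive under Minkowski sums, does not increase under orthogonal projections, and satisfies $S_t([0,1]D)=S_t(D)$ and $S_t\leq S_{t'}\leq\sqrt{t'/t}\,S_t$ for $t\leq t'$.

A \emph{path} is a sequence $y_l=\sigma(W_ly_{l-1}+u_l)$, and its \emph{cost} is $\sum_l\norm{u_l}$. The vectors $u_l$ may depend on all the weights. If a path of length $t$ has cost at most $B$, then rounding each $\norm{u_l}$ up to a multiple of $B/t$ gives $\norm{u_l}\leq\epsilon_l$, where $(\epsilon_l)$ is one of at most $\binom{3t}{t}\leq8^t$ deterministic sequences with sum at most $2B$. We call these sequences \emph{allocations}.

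Let $\varphi$ be the standard Gaussian density, in any dimension. The Wills functional of a bounded set $T$ at scale $\lambda>0$ is
\begin{align}
\cW_\lambda(T)=\int_{\RR^n}\sup_{x\in T}\varphi(y-\lambda x)\,dy=\E_\xi\sup_{x\in T}\exp\big(\lambda\inner{\xi,x}-\lambda^2\norm{x}^2/2\big).
\end{align}
It is monotone in $T$, subadditive under unions, and invariant under translations. McMullen's inequality \cite{mcmullen}, in the form given in \cite{vitale}, states that
\begin{align}\label{eq:mcmullen}
\log\cW_\lambda(T)\leq\lambda w(T).
\end{align}
The next lemma is a simple case of the results of \cite{mourtada}.

\begin{lemma}\label{lem:cover}
Suppose that $\cW_\lambda(T)\leq e^H$ with $H=n/t\geq1$. Then $T$ is covered by at most $3e^H$ sets $z+D_z$ with $z\in T$, $0\in D_z$ and $S_t(D_z)\leq25\sqrt H/\lambda$.
\end{lemma}
\begin{proof}
Let $r=6\sqrt H/\lambda$. Suppose that $T$ contains $N=\lceil3e^H\rceil$ points at mutual distances greater than $r$. Integrating over the Voronoi cells of their multiples by $\lambda$ gives $\cW_\lambda(T)\geq N(1-Ne^{-\lambda^2r^2/8})>e^H$, a contradiction. Hence $T$ has an $r$-net with at most $3e^H$ points. For a net point $z$, put $D_z=(T-z)\cap r\BB$. Jensen's inequality gives $H\geq\log\cW_\lambda(D_z)\geq\lambda w(D_z)-\lambda^2r^2/2$, so $w(D_z)\leq19H/\lambda$.
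\end{proof}

The following inequality is the main tool. It allows the scale to be refined by a factor $e^\alpha$ in each layer, at a price that is quadratic in $\alpha$.

\begin{lemma}[Entropy Dissipation]\label{lem:entropy}
Let $T\subset M\BB$ be deterministic, let $W$ be distributed as $W_1$, and let $T'=\{\sigma(Wx+u):x\in T,\ \norm{u}\leq\epsilon\}$. For all $\lambda>0$ and $\alpha\geq0$,
\begin{align}
\E\,\cW_\lambda(T')\leq C\sqrt n\,(1+n\lambda^2M^2)\exp\big(2\alpha^2n+\lambda\epsilon\sqrt n\big)\,\cW_{e^{-\alpha}\lambda}(T).
\end{align}
\end{lemma}
\begin{proof}
By homogeneity we may take $\lambda=1$. The set $T$ splits into at most $1+nM^2$ shells, so it suffices to prove the bound without that factor when $r^2\leq\norm{x}^2\leq r^2+1/n$ on $T$. Put $b=e^{-\alpha}$ and $\nu=b/\beta\leq\sqrt n$.

\emph{Step 1: Gaussian comparison.} Gordon's inequality \cite{gordon} says the following. Let $X_{ij}$ and $Y_{ij}$ be finite centered Gaussian families such that $\E X_{ij}X_{i'j'}\geq\E Y_{ij}Y_{i'j'}$, with equality when $i=i'$. Then, for any constants $c_{ij}$, the variable $\max_i\min_j(X_{ij}+c_{ij})$ is stochastically dominated by $\max_i\min_j(Y_{ij}+c_{ij})$.

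Take $i=(x,z)\in T\times\RR^n$ and $j=v$ with $\norm{v}=\nu$. For independent standard Gaussians $\zeta\in\RR$ and $\gamma,\xi\in\RR^n$, let
\begin{align*}
X=\inner{v,Wx}+b\norm{x}\zeta,\qquad Y=\beta\norm{x}\inner{v,\gamma}+b\inner{\xi,x}.
\end{align*}
The difference of the covariances is $\beta^2(\nu^2-\inner{v,v'})(\norm{x}\norm{x'}-\inner{x,x'})$, which is nonnegative and vanishes for $x=x'$. Fix $y\in\RR^n$ and use the constants $\log\varphi(y-\sigma(z))-\inner{v,z}$. We exponentiate and pass to the limit along finite subsets, first in $v$ and then in $(x,z)$. This gives
\begin{align*}
\E\sup_{x,z}\varphi(y-\sigma(z))\,e^{-\nu\norm{Wx-z}+b\norm{x}\zeta}
\leq\E\sup_{x,z}\varphi(y-\sigma(z))\,e^{-\nu\norm{\beta\norm{x}\gamma-z}+b\inner{\xi,x}}.
\end{align*}
Restricting to $\zeta\geq0$ and $z=Wx+u$ shows that the left side is at least
$\frac12e^{b^2r^2/2-\nu\epsilon}\,\E\sup_{x'\in T'}\varphi(y-x')$.
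On the right, replacing $\beta\norm{x}\gamma$ by $\beta r\gamma$ costs a factor of at most $e^{\norm{\gamma}/\sqrt n}$. The suprema over $x$ and $z$ then separate, and $\E\sup_xe^{b\inner{\xi,x}}\leq e^{b^2r^2/2+1}\cW_b(T)$. Integrating over $y$, we obtain
\begin{align}\label{eq:aftergordon}
\E\,\cW_1(T')\leq Ce^{\nu\epsilon}\,\cW_b(T)\,\E\big[e^{\norm{\gamma}/\sqrt n}\,\Gamma(\beta r\gamma)\big],\qquad
\Gamma(g)=\int\sup_z\varphi(y-\sigma(z))e^{-\nu\norm{z-g}}\,dy.
\end{align}

\emph{Step 2: one neuron.} For $s>0$ and $y,g\in\RR$, define
\begin{align*}
m_s(y,g)&=\sup_{z\in\RR}\varphi(y-\sigma(z))e^{-(z-g)^2/(2s)},\\
A&=\sup_{z\in\RR}\varphi(y-z)e^{-(z-g)^2/(2s)}=\varphi\Big(\frac{y-g}{\sqrt{1+s}}\Big),\qquad A'=\varphi(y).
\end{align*}
Both $A$ and $A'$ are invariant under $(y,g)\mapsto(-y,-g)$. We have three bounds. Since $\sigma(z)\in\{z,0\}$, always $m_s\leq\max(A,A')$. If $g\geq0$, then $|\sigma(z)-g|\leq|z-g|$, so $m_s\leq A$. If $y\leq0$, then $|y-\sigma(z)|\geq|y|$, so $m_s\leq A'$.

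Now let $g\geq0$. For $y\geq0$, the numbers $m_s(y,g)$ and $m_s(-y,-g)$ are at most $A$ and $A'$, respectively. For $y<0$, they are at most $\min(A,A')$ and $\max(A,A')$. In both cases their sum is at most $A+A'$. Hence
\begin{align}\label{eq:oneneuron}
\frac12\int\big(m_s(y,g)+m_s(y,-g)\big)\,dy\leq\frac{\sqrt{1+s}+1}2\leq\sqrt{1+s/2}.
\end{align}

\emph{Step 3: all neurons.} A standard Gaussian $Z$ satisfies $e^{-u}=\E e^{-u^2/(2Z^2)}$ for $u\geq0$. Insert this identity in $\Gamma$ and move the supremum inside the expectation. With $s=Z^2/\nu^2$, we get $\Gamma(g)\leq\E_Z\prod_i\int m_s(y,g_i)\,dy$. By \eqref{eq:oneneuron}, the average of $\Gamma(g)$ over the signs of the coordinates of $g$ is at most $\E(1+Z^2/(b^2n))^{n/2}$.

Put $q=b^2(1-1/n)=e^{-2\alpha'}$, so that $0\leq\alpha'\leq\alpha+1/n$. For $u\geq0$,
\begin{align*}
\log(1+u)\leq\log(1/q)-1+q+qu\leq2\alpha'^2+qu.
\end{align*}
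Therefore
\begin{align*}
\E\Big(1+\frac{Z^2}{b^2n}\Big)^{n/2}\leq e^{n\alpha'^2}\,\E e^{(1-1/n)Z^2/2}=\sqrt n\,e^{n\alpha'^2}\leq C\sqrt n\,e^{2\alpha^2n}.
\end{align*}
In \eqref{eq:aftergordon}, the factor $e^{\norm{\gamma}/\sqrt n}$ does not depend on the signs of $\gamma$ and has bounded expectation. The lemma follows.
\end{proof}

We also need the decay of the angle between two inputs, with an exponentially small failure probability. For a unit vector $x$, the variable $V=\norm{\sigma(W_1x)}^2$ is an average of $n$ i.i.d.\ subexponential variables of mean one. For $1\leq k\leq cn$,
\begin{align}\label{eq:V}
\E V^k\leq e^{Ck^2/n},\qquad\E[V^{-k};V\geq1/2]\leq e^{Ck^2/n}.
\end{align}
The first bound follows from $V\leq e^{V-1}$. For the second, use $-\log V\leq1-V+U$ on $\{V\geq1/2\}$, where $U=\min((V-1)^2,|V-1|)$. Bernstein's inequality gives $\PP(U>u)\leq2e^{-cnu}$, so $\E e^{2kU}\leq e^{Ck/n}$, and Cauchy--Schwarz applies. We put $\mu_k=(\E V^{k/2})^{1/k}$. Then $\mu_2=1$, and $\mu_k\leq e^{Ck/n}$ for all $1\leq k\leq n$, by \eqref{eq:V} and $\mu_n\leq C$.

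\begin{lemma}\label{lem:pair}
There is an absolute integer $t_0$ such that the following holds for all integers $t\in[t_0,\tau_*]$ and unit vectors $x,x'$. With probability at least $1-e^{-5n/t}$,
\begin{align*}
c\leq\norm{f_l(x)}\leq C\quad\text{for all }l\leq t,\qquad\norm{\hat f_t(x)-\hat f_t(x')}\leq C/t.
\end{align*}
\end{lemma}
\begin{proof}
Let $k=n/t$. We work on the event that no layer reduces the squared length of either feature by more than half. It fails with probability at most $Cte^{-cn}\leq e^{-6k}$ if $t_0$ is large. The bounds on the length follow from \eqref{eq:V}, Markov's inequality and a union bound over $l\leq t\leq e^k$.

Let $\delta_l=\norm{\hat f_l(x)-\hat f_l(x')}$. Consider one layer acting on unit vectors at distance $\delta>0$ and angle $\phi$, with outputs $y,y'$. The arc-cosine formula \cite{chosaul} reads
\begin{align*}
\E\norm{y-y'}^2=\delta^2-\tfrac2\pi(\sin\phi-\phi\cos\phi)\leq\delta^2(1-c\delta).
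\end{align*}
The ratio $Q=\norm{y-y'}^2/\delta^2$ is an average of $n$ i.i.d.\ nonnegative variables, each dominated by twice a squared standard Gaussian. Thus $\E Q^k\leq\E e^{k(Q-1)}\leq e^{-ck\delta+Ck^2/n}$. Also $\norm{\hat y-\hat y'}^2\leq\norm{y-y'}^2/(\norm{y}\norm{y'})$. By H\"older's inequality and \eqref{eq:V}, there is an absolute $c_0\in(0,1/2]$ such that the variables
\begin{align*}
Z_j=\frac{\delta_t}{\delta_j}\exp\Big(c_0\sum_{l=j}^{t-1}\delta_l\Big),\qquad1\leq j\leq t,
\end{align*}
have $k$-th moments at most $e^{Ck^2t/n}=e^{Ck}$ on our event. Here $Z_j=0$ if $\delta_j=0$. Hence all $Z_j\leq C$, except with probability $e^{-6k}$.

Let $j\leq t$ be the last index with $\delta_j\leq1/(c_0j)$. It exists because $\delta_1\leq2$. Then $c_0\sum_{l=j}^{t-1}\delta_l\geq\log(t/(j+1))$, and so $\delta_t\leq C\delta_j(j+1)/t\leq C/t$.
\end{proof}

The next lemma says that sets spread no faster than in a linear network. Its first part is a variant of the contraction principle \cite{lt} that keeps the exact factor $1/2$ of the ReLU.

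\begin{lemma}\label{lem:linear}
Fix $x\in\RR^n$ and a bounded set $D\ni0$, and consider paths with $y_0\in x+D$.
\begin{enumerate}
\item Fix numbers $\epsilon_l\geq0$, and let $D_l$ be the set of all $y_l-f_l(x)$ for paths with $\norm{u_j}\leq\epsilon_j$ for all $j$. For $1\leq k\leq n$,
\begin{align}\label{eq:linear}
(\E h_{D_l}^k)^{1/k}\leq\mu_k(\E h_{D_{l-1}}^k)^{1/k}+C\sqrt n\,\epsilon_l.
\end{align}
\item Let $t\leq\tau_*$, and let $D_l$ be the set of all $y_l-f_l(x)$ for paths of cost at most $B$. With probability at least $1-e^{-5n/t}$, we have $S_t(D_l)\leq C(S_t(D)+B\sqrt t)$ for all $l\leq t$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item By conditioning we may take $l=1$. Since $\sigma$ is $1$-Lipschitz,
\begin{align*}
h_{D_1}\leq\sup_{y\in x+D}\sum_i\xi_i\big(\sigma(\inner{w_i,y})-\sigma(\inner{w_i,x})\big)+\epsilon_1\norm{\xi},
\end{align*}
where the $w_i$ are the rows of $W_1$. The last term has $L^k$ norm at most $C\sqrt n\,\epsilon_1$.

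Fix $i$ and put $z(y)=\xi_i\inner{w_i,y}$, $z^+=\max(z,0)$ and $z^-=\min(z,0)$. The reflection $(\xi_i,w_i)\mapsto(-\xi_i,-w_i)$ shows that, given $z$, the $i$-th summand is $z^+-z^+(x)$ or $z^--z^-(x)$ with equal probability. Let $F(y)$ be the sum of the other summands, and put $Q(\psi)=\sup_y(F(y)+\psi(y))$. Then $Q(z^+)=\max(Q(z),Q(0))$ and $Q(z^-)\leq\min(Q(z),Q(0))$. Hence
\begin{align*}
Q(z^+-z^+(x))+Q(z^--z^-(x))\leq Q(z-z(x))+Q(0).
\end{align*}
Each term on the left is at most the larger term on the right, because $z^\pm-z^\pm(x)$ lies pointwise between $0$ and $z-z(x)$. So the inequality persists after applying the convex nondecreasing function $u\mapsto\sigma(u)^k$ to all four terms.

We may therefore replace the summands, one at a time, by $b_i\xi_i\inner{w_i,y-x}$, where the $b_i$ are independent and uniform on $\{0,1\}$. The vector $\sum_ib_i\xi_iw_i$ has the law of $\sqrt V\xi$ with $V$ independent of $\xi$. This proves \eqref{eq:linear}.

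\item Put $k=n/t\geq t\log n$ and iterate \eqref{eq:linear} for each allocation. We have $\mu_k^t\leq C$, and taking the union over allocations costs a factor $8^{t/k}\leq C$ in the $L^k$ norm. By \eqref{eq:size}, $(\E S_t(D_l)^k)^{1/k}\leq C(S_t(D)+B\sqrt t)$. Now apply Markov's inequality and a union bound over $l$.\qedhere
\end{enumerate}
\end{proof}

Together these lemmas give an estimate that improves itself: over one block of $m$ layers, a spread of $K/m$ around a ray shrinks to about $(\log K)^3/m$.

\begin{lemma}[One Block]\label{lem:block}
There is an absolute constant $m_0$ with the following property. Let $m\in[m_0,\tau_*]$ be an integer, let $3\leq K\leq m^2$, let $v$ be a unit vector, and let $D\ni0$ satisfy $S_m(D)\leq K/m$. Consider all paths of cost at most $m^{-3/2}$ with $y_0\in sv+D$ for some $s\in[0,1]$. Let $T_l$ be the set of their positions at layer $l$, and let $P$ be the projection onto $f_m(v)^\perp$. With probability at least $1-e^{-n/m}$:
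\begin{enumerate}
\item $c\leq\norm{f_l(v)}\leq C$ and $\norm{y_l-sf_l(v)}\leq CK/m$ for all these paths and all $l\leq m$.
\item $S_m(PT_m)\leq C(1+K/m)(\log K)^3/m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $k=n/m\geq m\log n$ and $D'=D+[0,1/n]v$, so that $S_m(D')\leq2K/m$. The set $T_0$ is covered by the $n+1$ slices $sv+D'$ with $s\in\{0,1/n,\dots,1\}$.
\begin{enumerate}
\item Apply Lemma \ref{lem:pair} to $v$, and part 2 of Lemma \ref{lem:linear} to each slice, using $f_l(sv)=sf_l(v)$. The failure probability is at most $(n+2)e^{-5k}$. Outside this event, every path has norm at most $C(1+K/m)\leq n$.

\item Let $t=\lfloor m/(C_1\log^2K)\rfloor$ for a large absolute constant $C_1$. If $m_0$ is large, then $t_0\leq t\leq m/2$. We use the first $j=m-t$ layers to reduce the entropy and the last $t$ layers to contract.

Put $\lambda=m\sqrt k\leq n$. By \eqref{eq:mcmullen}, each slice has $\log\cW_{\lambda/K}\leq(\lambda/K)w(D')\leq2k$. Fix a slice and an allocation, and at each layer discard the points of norm greater than $n$. Apply Lemma \ref{lem:entropy} conditionally $j$ times, with $\alpha=(\log K)/j$, so that the scale increases from $\lambda/K$ to $\lambda$. The resulting set has expected $\cW_\lambda$ at most
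\begin{align*}
\exp\Big(2k+Cm\log n+\frac{2n\log^2K}{j}+2\lambda\sqrt n\,m^{-3/2}\Big)\leq\exp(Ck\log^2K).
\end{align*}
Sum over the $n+1$ slices and at most $8^m$ allocations, and apply Markov's inequality. On the event of part 1, no point of our paths is discarded. So, if $C_1$ is large, then outside a further event of probability $e^{-5k}$,
\begin{align*}
\log\cW_\lambda(T_j)\leq H,\qquad H=n/t\asymp k\log^2K.
\end{align*}

Condition on the first $j$ layers, assuming that this bound holds and that part 1 holds up to layer $j$. Let $F$ be the map computed by the remaining $t$ layers. Cover $T_j$ by the sets $z+D_z$ of Lemma \ref{lem:cover}, for which $S_t(D_z)\leq C(\log K)/m$. By Lemma \ref{lem:linear}, the paths through $z+D_z$ end in a set $F(z)+D_z'$ with $0\in D_z'$ and
\begin{align*}
S_t(D_z')\leq C\big((\log K)/m+m^{-3/2}\sqrt t\big)\leq C/t.
\end{align*}
Lemma \ref{lem:pair}, applied to $\hat z$ and $\hat f_j(v)$, gives $\norm{PF(z)}\leq C\norm{z}/t\leq C(1+K/m)/t$; this is trivial if $z=0$. Both bounds hold for all centers $z$, except with probability $6e^{-4H}$.

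The set $PT_m$ lies in the union of the at most $3e^H$ sets $\{0,PF(z)\}+PD_z'$. Hence $S_t(PT_m)\leq C(1+K/m)/t$. Passing from $S_t$ to $S_m$ costs a factor $\sqrt{m/t}\leq C\log K$, which gives the claim. The failure probabilities add up to at most $e^{-k}$.\qedhere
\end{enumerate}
\end{proof}

The three theorems below complete the proof of Theorem \ref{thm:main}. The first contains part 1, and iterates Lemma \ref{lem:block} over blocks of doubling length.

\begin{theorem}[All Inputs]\label{thm:inputs}
The bound \eqref{eq:inputs} holds for all $n$ and $L$. If $L\leq\tau_*$ and $P_L$ is the projection onto $f_L(x_0)^\perp$, then $\E S_L(P_Lf_L(\BB))^2\leq C/L^2$.
\end{theorem}
\begin{proof}
The lower bound in \eqref{eq:inputs} is the identity $\E\norm{f_L(x_0)}^2=(\E V)^L=1$. Applying \eqref{eq:linear} with $x=0$, $D=\BB$ and $\epsilon_l=0$ gives
\begin{align}\label{eq:crude}
(\E h_{f_L(\BB)}^k)^{1/k}\leq C\mu_k^L\sqrt n,\qquad1\leq k\leq n.
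\end{align}
In view of \eqref{eq:size}, the choice $k=2$ proves the theorem for bounded $n$. For large $n$ and bounded $L$, the choice $k=n/L$ proves it. So we may assume that $n$ is large and that $L\geq m_1$, where $m_1\geq m_0$ is a large absolute integer.

\emph{The case $L\leq\tau_*$.} Choose $J$ so that the numbers $l_j=\lfloor2^{j-J}L\rfloor$, $j\in[J]$, satisfy $m_1\leq l_1<2m_1$. Put $K=\sqrt{m_1}$. We show by induction that, for deterministic numbers $M_j$,
\begin{align}\label{eq:induct}
f_{l_j}(\BB)\subset M_j\norm{f_{l_j}}\big([0,1]\hat f_{l_j}+D_j\big),\qquad
D_j=\frac{P_{l_j}f_{l_j}(\BB)}{M_j\norm{f_{l_j}}},\qquad S_{l_j}(D_j)\leq\frac K{4l_j}.
\end{align}
Features have nonnegative coordinates, so the inclusion needs only the upper bound $\inner{f_{l_j}(x),\hat f_{l_j}}\leq M_j\norm{f_{l_j}}$.

For $j=1$, apply Lemma \ref{lem:block} with $m=l_1$, $v=x_0$, $D=\BB$, and $2l_1^{3/2}$ in place of $K$. This gives the inclusion with $M_1=C\sqrt{l_1}$, and $S_{l_1}(D_1)\leq C(\log m_1)^3/l_1$. Thus \eqref{eq:induct} holds if $m_1$ is large.

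Given \eqref{eq:induct}, condition on the first $l_j$ layers and put $m=l_{j+1}-l_j\in\{l_j,l_j+1\}$. Then $S_m(D_j)\leq K/m$. By homogeneity, Lemma \ref{lem:block} gives the next inclusion with $M_{j+1}=M_j(1+CK/l_j)$, together with
\begin{align*}
S_{l_{j+1}}(D_{j+1})\leq C(\log K)^3/l_{j+1}\leq K/(4l_{j+1}).
\end{align*}
Since the $l_j$ grow geometrically, $M_J\leq C$. The induction fails with probability at most $Je^{-n/L}\leq e^{-\sqrt n}$. When it succeeds,
\begin{align*}
\rad(f_L(\BB))+L\,S_L(P_Lf_L(\BB))\leq C\norm{f_L(x_0)}.
\end{align*}
By \eqref{eq:crude} with $k=4$, the left side has $L^4$ norm at most $Cn$. Cauchy--Schwarz on the failure event and $\E\norm{f_L(x_0)}^2=1$ now show that it has bounded second moment.

\emph{The case $L>\tau_*$.} Put $l=\lfloor\tau_*\rfloor$. Split $f_l(x)$ into its components along $f_l(x_0)$ and orthogonal to it. The first case and \eqref{eq:size} give $\E h_{f_l(\BB)}^2\leq C(1+n/l^3)\leq C$. Because $\mu_2=1$, inequality \eqref{eq:linear} shows that this quantity never increases at later layers. Hence $\E\rad(f_L(\BB))^2\leq2\,\E h_{f_L(\BB)}^2\leq C$.
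\end{proof}

For changes of the weights, we iterate Lemma \ref{lem:block} over blocks of comparable length and renormalize after each one.

\begin{theorem}[Nearby Weights: Upper Bounds]\label{thm:upper}
In the setting of part 2 of Theorem \ref{thm:main}, the upper bounds in \eqref{eq:weights} and the bound on the lengths hold with probability at least $1-e^{-\sqrt n}$.
\end{theorem}
\begin{proof}
Let $c_1$ be a small absolute constant. By H\"older's inequality, the spectral norms of any $t\leq c_1\bar\tau$ consecutive matrices $\Delta_l$ have sum at most
\begin{align}\label{eq:budget}
Rt^{1-1/p}=(t/\bar\tau)^{5/2-1/p}\,t^{-3/2}\leq c_1t^{-3/2}.
\end{align}
Write $f_l^\Delta=s_l\norm{f_l}(\hat f_l+d_l)$ with $d_l\perp f_l$, and let $E_l$ be the set of all $d_l$ with $\norm{\Delta}_p\leq R$. This set contains $0$ and depends only on $W_1,\dots,W_l$. We claim that, with the stated probability and for all such $\Delta$,
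\begin{align}\label{eq:claim}
s_L>0,\qquad|\log s_L|\leq C\theta L/\tau,\qquad S_\tau(E_L)\leq C\theta.
\end{align}

\emph{The case $L\leq c_1\bar\tau$.} Here $\tau=L$ and $\theta\leq c_1$. Use Lemmas \ref{lem:pair} and \ref{lem:linear} with $t=\max(L,t_0)$, appending independent layers if necessary. The first gives $c\leq\norm{f_l}\leq C_2$ for an absolute $C_2\geq1$. In the second, take $x=x_0$, $D=\{0\}$ and $B=2C_2RL^{1-1/p}$, which gives $S_t(D_l)\leq C\theta$.

The features $f_l^\Delta$ form a path with $u_l=\Delta_lf_{l-1}^\Delta$. If their norms are at most $2C_2$ before layer $l$, then the cost up to layer $l$ is at most $B$. In that case $f_l^\Delta-f_l\in D_l$, and so $\norm{f_l^\Delta}\leq2C_2$ if $c_1$ is small. By induction, $f_L^\Delta-f_L\in D_L$. Thus $s_L=1+O(\theta)$ and $E_L\subset[0,C]P_LD_L$, which proves \eqref{eq:claim}.

\emph{The case $L>c_1\bar\tau$.} Put $m=\lfloor c_1\bar\tau/2\rfloor$, so that $2m\leq\tau$ and $m\asymp\tau\asymp1/\theta$. Fix a large absolute constant $K$. By taking the constant in $R\leq c$ small, we may assume that $m$ is much larger than $K$ and $m_0$. Divide the layers into blocks with lengths in $[m,2m]$. We show by induction that $s_j>0$ and $S_m(E_j)\leq K/(4m)$ at each block boundary $j$. This holds for $j=0$.

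Condition on the first $j$ layers. Let the next block have length $t$, and let $F_l$ be the map computed by its first $l$ unperturbed layers. Since $S_t(E_j)\leq K/t$, Lemma \ref{lem:block} applies with $v=\hat f_j$ and $D=E_j$. By homogeneity, the vectors $y_l=f_{j+l}^\Delta/(s_j\norm{f_j})$ form a path from $v+E_j$ with $u_l=\Delta_{j+l}y_{l-1}$. As in the first case, \eqref{eq:budget} and part 1 of the lemma show by induction on $l$ that its norm stays below an absolute constant and its cost below $t^{-3/2}$. Therefore
\begin{align*}
\frac{s_{j+t}}{s_j}=\frac{\inner{y_t,F_t(v)}}{\norm{F_t(v)}^2}=1+O(K/m),\qquad E_{j+t}\subset[0,C]PT_t.
\end{align*}
Part 2 of the lemma gives $S_m(E_{j+t})\leq C(\log K)^3/m\leq K/(4m)$, which closes the induction. There are at most $L/m$ blocks, so \eqref{eq:claim} follows.

\emph{Conclusion.} We have $\norm{f_L^\Delta}/\norm{f_L}=s_L\sqrt{1+\norm{d_L}^2}$, so \eqref{eq:claim} bounds the lengths. The set $E$ of all differences $\hat f_L^\Delta-\hat f_L$ lies in $[0,1]E_L+[-\rad(E_L),0]\hat f_L$, and hence $S_\tau(E)\leq C\theta$. This gives the first upper bound in \eqref{eq:weights}. By Gaussian concentration in $a$, with probability at least $1-2e^{-n/\tau}$,
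\begin{align*}
\sup_{y\in E}|\inner{a,y}|\leq w(E)+\sqrt{2n/\tau}\,\rad(E)\leq C\theta\sqrt{n/\tau}.
\end{align*}
The total failure probability is at most $(L+4)e^{-n/\tau_*}\leq e^{-\sqrt n}$.
\end{proof}

The lower bounds come from what is essentially one gradient step in the last layers. We analyze it by Gaussian conditioning, as Montanari and Wu \cite{montanariwu} did for a gradient step in the input at fixed depth.

\begin{theorem}[Nearby Weights: Lower Bounds]\label{thm:lower}
In the setting of part 2 of Theorem \ref{thm:main}, with probability at least $1-n^{-2}$ there are matrices $\Delta_l$ of rank at most one such that
\begin{align*}
\norm{\Delta}_p\leq R,\qquad\norm{\hat f_L^\Delta-\hat f_L}\geq c\theta,\qquad\inner{a,\hat f_L^\Delta-\hat f_L}\geq c\theta\sqrt{n/\tau}.
\end{align*}
By symmetry, the same holds with $-a$ in place of $a$.
\end{theorem}
\begin{proof}
Let $\delta$ be a small absolute constant; until the last sentence, no other constant depends on it. Put
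\begin{align*}
t=\max(1,\lfloor\delta\tau\rfloor),\qquad\epsilon=\delta^2Rt^{-1/p},\qquad\rho=\delta/t.
\end{align*}
Then $\epsilon t^{5/2}\leq\delta^2$, and $\rho\geq\sqrt{\log n/n}$ for large $n$. We change only the last $t$ layers. The feature entering them vanishes with probability at most $L2^{-n}$. Otherwise we condition on it, normalize it to a unit vector $v_0$, and renumber these layers $1,\dots,t$.

\emph{Step 1: a representation of the weights.} Take independent standard Gaussian vectors $g_1,\dots,g_t,\xi_0,\dots,\xi_t$ and matrices $G_1,\dots,G_t$. Let $\Sigma_l=\diag(\mathbf 1_{g_l>0})$. Let $v_l$ and $e_l$ be the unit vectors along $\sigma(g_l)$ and $\Sigma_l\xi_l$, chosen to be a fixed unit vector if these vanish. Set
\begin{align*}
Z_l=e_l\xi_{l-1}^T+(I-e_le_l^T)G_l,\qquad W_l=\beta\big(g_lv_{l-1}^T+Z_l(I-v_{l-1}v_{l-1}^T)\big),\qquad a=\xi_t.
\end{align*}
Given all the $g_j$, the $\xi_j$ with $j\geq l$ and the $G_j$ with $j>l$, the matrix $Z_l$ is standard Gaussian. So the $Z_l$, the $g_l$ and $a$ are independent. Conditioning forward in $l$ then shows that $(W_1,\dots,W_t,a)$ has the required law. As long as no $\sigma(g_l)$ vanishes, the normalized unperturbed features are the $v_l$.

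Choose $\Delta_l=\epsilon e_lv_{l-1}^T$, so that $\norm{\Delta}_p\leq R$. Write the perturbed feature as a positive multiple of $v_l+d_l$ with $d_l\perp v_l$. Put $r_l=\norm{d_l}$ and $b_l=\inner{\xi_l,d_l}/\sqrt n$. We show by induction that this is possible and that
\begin{align}\label{eq:lowerinduct}
|b_l-l\epsilon/\sqrt2|\leq l\epsilon/10,\qquad r_l\leq2\epsilon l^{3/2}.
\end{align}

\emph{Step 2: one layer.} Condition on all $g_j,\xi_j,G_j$ with $j<l$, and drop the index $l$ from $g,\xi,\Sigma,v,e$. Put $r=r_{l-1}$, $b=b_{l-1}+\epsilon/\sqrt2$ and $s=r+b$. By induction, $l\epsilon/2\leq b\leq l\epsilon$ and $s\leq3\delta\rho$. Write $G_ld_{l-1}=r\gamma$, where $g,\xi,\gamma$ are independent standard Gaussian vectors. The perturbed pre-activation is a positive multiple of $g+z$, where
\begin{align*}
z=r(I-ee^T)\gamma+\sqrt n\,b\,e=r\gamma+\omega\Sigma\xi,\qquad\omega=\frac{\sqrt n\,b-r\inner{e,\gamma}}{\norm{\Sigma\xi}}.
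\end{align*}
Define $\kappa(u)=\sigma(g+u)-\sigma(g)-\Sigma u$. Its $i$-th coordinate is $1$-Lipschitz in $u_i$ and vanishes if $|u_i|\leq|g_i|$. Let $\mathcal I=\{i:|g_i|\leq\rho(|\gamma_i|+|\xi_i|)\}$. By Bernstein's inequality and Gaussian tail bounds, the following hold with probability at least $1-n^{-3}$:
\begin{gather*}
\norm{\sigma(g)}^2,\ \norm{\Sigma\xi}^2,\ \norm{\Sigma\gamma}^2=\tfrac n2(1+O(\rho)),\qquad\sum_{i\in\mathcal I}(\gamma_i^2+\xi_i^2)\leq C\rho n,\\
|\inner{e,\gamma}|,\ |\inner{v,\gamma}|,\ |\inner{v,\xi}|\leq C\rho\sqrt n,\qquad|\inner{\xi,\kappa(r\gamma)}|\leq C\rho\sqrt n\,\norm{\kappa(r\gamma)}.
\end{gather*}
The last bound uses the independence of $\kappa(r\gamma)$ and $\xi$.

On this event $|\omega|\leq C(b+\rho r)$, so $r$ and $|\omega|$ are at most $\rho$ if $\delta$ is small. Hence $\kappa(z)$ and $\kappa(r\gamma)$ are supported on $\mathcal I$, and $\norm{\kappa(z)}^2\leq\sum_{i\in\mathcal I}z_i^2\leq C\rho ns^2$. Comparing $\kappa(z)$ with $\kappa(r\gamma)$ gives
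\begin{align*}
|\inner{\xi,\kappa(z)}|\leq C\rho\sqrt n\cdot r\sqrt{\rho n}+|\omega|\sum_{i\in\mathcal I}\xi_i^2\leq Cn(\rho b+\rho^{3/2}r).
\end{align*}
For the linear part, $\Sigma e=e$ and $\Sigma v=v$ give the identities
\begin{gather*}
\inner{\xi,\Sigma z}=\sqrt n\,b\norm{\Sigma\xi},\qquad\inner{v,\Sigma z}=r\inner{v,\gamma}+\omega\inner{v,\xi},\\
\norm{\Sigma z}^2=r^2(\norm{\Sigma\gamma}^2-\inner{e,\gamma}^2)+nb^2.
\end{gather*}
The vector $q=\sigma(g+z)-\sigma(g)=\Sigma z+\kappa(z)$ agrees with $\Sigma z$ outside $\mathcal I$, and $|q_i|\leq|z_i|$. Therefore $|\inner{v,q}|\leq Cs\sqrt{\rho n}$ and $\norm{q}^2=\norm{\Sigma z}^2+O(\rho ns^2)$. Finally,
\begin{align*}
d_l=\frac{q-\inner{v,q}v}{\norm{\sigma(g)}+\inner{v,q}},
\end{align*}
and the denominator is $\sqrt{n/2}\,(1+O(\rho))>0$. Substituting the estimates above yields
\begin{align}\label{eq:recursion}
b_l=b+O(\rho b+\rho^{3/2}r),\qquad r_l^2=(r^2+2b^2)(1+O(\rho)).
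\end{align}

\emph{Step 3: iteration.} The error in the first relation is $O(\delta\epsilon)$, which is at most $\epsilon/10$ for small $\delta$. Iterating the second relation gives $r_l^2=2e^{O(\delta)}\sum_{j=1}^l(b_{j-1}+\epsilon/\sqrt2)^2$. This proves \eqref{eq:lowerinduct}, and also $r_t\geq c\epsilon t^{3/2}$. The total failure probability is at most $tn^{-3}+L2^{-n}\leq n^{-2}$.

The normalized perturbed feature is $y=(v_t+d_t)/\sqrt{1+r_t^2}$, and $r_t\leq\rho$. Thus $\norm{y-v_t}\geq c\epsilon t^{3/2}$ and
\begin{align*}
\inner{a,y-v_t}\geq\tfrac12\sqrt n\,b_t-|\inner{\xi_t,v_t}|\,r_t^2\geq\sqrt n\,(\epsilon t/4-C\rho^2\epsilon t^{3/2})\geq c\sqrt n\,\epsilon t.
\end{align*}
With $\delta$ fixed we have $t\asymp\tau$ and $\epsilon t^{3/2}\asymp\theta$, and the theorem follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{als} Z.~Allen-Zhu, Y.~Li and Z.~Song. A convergence theory for deep learning via over-parameterization. In \emph{ICML}, 2019.
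\bibitem{buchanan} S.~Buchanan, D.~Gilboa and J.~Wright. Deep networks and the multiple manifold problem. In \emph{ICLR}, 2021.
\bibitem{chosaul} Y.~Cho and L.~Saul. Kernel methods for deep learning. In \emph{NeurIPS}, 2009.
\bibitem{dirksen} S.~Dirksen, P.~Finke, P.~Geuchen, D.~St\"oger and F.~Voigtlaender. Near-optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv preprint, 2025.
\bibitem{geuchen} P.~Geuchen, D.~St\"oger, T.~Telaar and F.~Voigtlaender. Upper and lower bounds for the Lipschitz constant of random neural networks. arXiv preprint, 2023.
\bibitem{giryes} R.~Giryes, G.~Sapiro and A.~Bronstein. Deep neural networks with random Gaussian weights: a universal classification strategy? \emph{IEEE Trans.\ Signal Process.}, 64, 2016.
\bibitem{glorot} X.~Glorot and Y.~Bengio. Understanding the difficulty of training deep feedforward neural networks. In \emph{AISTATS}, 2010.
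\bibitem{gordon} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J.\ Math.}, 50, 1985.
\bibitem{haninnica} B.~Hanin and M.~Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Comm.\ Math.\ Phys.}, 376, 2020.
\bibitem{haninrolnick} B.~Hanin and D.~Rolnick. How to start training: the effect of initialization and architecture. In \emph{NeurIPS}, 2018.
\bibitem{hayou} S.~Hayou, A.~Doucet and J.~Rousseau. On the impact of the activation function on deep neural networks training. In \emph{ICML}, 2019.
\bibitem{he} K.~He, X.~Zhang, S.~Ren and J.~Sun. Delving deep into rectifiers: surpassing human-level performance on ImageNet classification. In \emph{ICCV}, 2015.
\bibitem{jelassi} S.~Jelassi, B.~Hanin, Z.~Ji, S.~Reddi, S.~Bhojanapalli and S.~Kumar. Depth dependence of $\mu$P learning rates in ReLU MLPs. arXiv preprint, 2023.
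\bibitem{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{mcmullen} P.~McMullen. Inequalities between intrinsic volumes. \emph{Monatsh.\ Math.}, 111, 1991.
\bibitem{montanariwu} A.~Montanari and Y.~Wu. Adversarial examples in random neural networks with general activations. \emph{Math.\ Stat.\ Learn.}, 6, 2023.
\bibitem{mourtada} J.~Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv preprint, 2023.
\bibitem{nguyen} Q.~Nguyen. A fully rigorous proof of the derivation of Xavier and He's initialization for deep ReLU networks. arXiv preprint, 2021.
\bibitem{stojnic} M.~Stojnic. Lifting $\ell_1$-optimization strong and sectional thresholds. arXiv preprint, 2013.
\bibitem{vitale} R.~Vitale. The Wills functional and Gaussian processes. \emph{Ann.\ Probab.}, 24, 1996.
\bibitem{zougu} D.~Zou and Q.~Gu. An improved analysis of training over-parameterized deep neural networks. In \emph{NeurIPS}, 2019.
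\end{thebibliography}
\end{document}
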